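# Partial Proportional Odds without Negative Probabilities: Which Ordinal Models Allow the Selection of Effect Type?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cumulative models with category-specific effects, such as the partial proportional odds model, assign negative probabilities to some covariate values. The standard remedies either restrict the effects or give up the concavity of the loglikelihood. We determine exactly when neither sacrifice is needed. A cumulative model with free category-specific effects, unchanged global effects, positive probabilities and a concave loglikelihood exists if and only if the density of the link is log-concave and has at least one exponential tail. For such links, which include the logit, we give an explicit model that coincides with the classical one whenever adjacent predictors are at least $\varepsilon$ apart. For all other links, including the probit, estimation is NP-hard in every parameterization with the first three properties. The sequential and adjacent categories models are classified as well. In the new logit model, two runs of the effect type lasso recover all effect types, with unbounded covariates whose number may far exceed the sample size.

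**Keywords:** Effect Type Selection, Partial Proportional Odds Model, Ordinal Regression, Log-Concavity, Computational Complexity.

## 1. Introduction

The cumulative models of McCullagh (1980) are the standard tool for regression with an ordinal response. In their basic form, a covariate shifts all cumulative predictors by the same amount. When this *global* effect fits poorly, it is replaced by a *category-specific* one, which leads to the partial proportional odds model of Peterson & Harrell (1990). Pößnecker & Tutz (2016) proposed to let the data make this choice. Their effect type lasso (ETL) starts from the fully category-specific model, shrinks effects to global or zero ones by a convex penalty, and is intended for all ordinal model families.

For the most important family, the starting point of this program is defective. Cumulative predictors that are not parallel must cross, and beyond the crossing a category has negative probability (McCullagh & Nelder, 1989, Ch. 5). The problem arises in practice. For instance, Faletto & Bien (2023) could not crossvalidate their penalized estimator by the loglikelihood because some predicted probabilities were negative.

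Two remedies are in common use. The first constrains the coefficients so that no crossing occurs on a bounded covariate region (McKinley et al., 2015). This leaves little room for category-specific effects when there are many covariates. The second models the logarithms of the distances between thresholds (King et al., 2004; Greene & Hensher, 2010). This always yields probabilities, but loses the concavity of the loglikelihood (Pratt, 1981; Burridge, 1981) on which penalized estimation relies.

In this paper, we ask whether *any* parameterization avoids both drawbacks. The answer depends only on the link. For the logit and complementary log-log links, negative probabilities can be removed while the loglikelihood stays concave and the model stays unchanged away from the crossings. For the probit link no such parameterization exists, and estimation is NP-hard in every one that removes them.

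Section 2 formalizes the question. Section 3 contains the characterization, the construction and a discussion of related work. Section 4 shows that a lack of concavity always makes estimation NP-hard, and classifies the three ordinal families. Section 5 treats effect type selection in high dimensions. All proofs are given in the Appendix.

## 2. Ordinal Response Models

### 2.1. Response Functions and Effect Types

Let $Y\in\{1,\dots,k\}$ with $k\ge3$, let $q=k-1$, and let $\mathcal P$ be the set of strictly positive probability vectors of length $k$. We consider multivariate generalized linear models

$$
\mathbb P(Y=t\mid x)=\pi_t(\eta),\qquad \eta=\beta_{\bullet0}+\sum_{j=1}^p x_j\beta_{\bullet j},\qquad \beta_{\bullet j}=(\beta_{1j},\dots,\beta_{qj})^\top . \tag{1}
$$

A *response function* is a map $\pi:\mathbb R^q\to\mathcal P$ that is a homeomorphism onto its image and has a derivative of rank $q$ at one point at least. We write $\ell_t=\log\pi_t$ and call $\pi$ *log-concave* if all $\ell_t$ are concave. In that case, the loglikelihood $l(\beta)=\sum_{i=1}^n\ell_{y_i}(\eta_i)$ is concave for every data set.

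With $\mathbf 1=(1,\dots,1)^\top$, the effect of $x_j$ is *zero* if $\beta_{\bullet j}=0$, *global* if $\beta_{\bullet j}=\alpha_j\mathbf 1\neq0$, and *category-specific* otherwise.

Throughout, $F$ is a distribution function with a positive continuous density $f$ on $\mathbb R$. The *sequential* and *adjacent categories* models,

$$
\mathbb P(Y=t\mid Y\ge t,x)=F(\eta_t)\qquad\text{and}\qquad \mathbb P(Y=t\mid Y\in\{t,t+1\},x)=F(\eta_t),
$$

both define response functions.

### 2.2. Completions of the Cumulative Model

The classical cumulative model $\mathbb P(Y\le t\mid x)=F(\eta_t)$ does not define a response function, since it requires $\eta_1<\dots<\eta_q$ (see Peyhardi et al., 2015). If $x$ ranges over $\mathbb R^p$, this excludes all category-specific effects. If $x$ ranges over $[-1,1]^p$, it means that

$$
\sum_{j=1}^p|\beta_{tj}-\beta_{t-1,j}|<\beta_{t0}-\beta_{t-1,0},
$$

so all covariates share one fixed budget.

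To describe all possible repairs, define the *thresholds* of a response function by

$$
\theta_t(\eta)=F^{-1}\big(\pi_1(\eta)+\dots+\pi_t(\eta)\big),\qquad t=1,\dots,q,
$$

with $\theta_0=-\infty$ and $\theta_k=\infty$. Thus $\mathbb P(Y\le t\mid x)=F(\theta_t(\eta))$.

**Definition.** A *completion* of the cumulative model with link $F$ is a response function that maps $\mathbb R^q$ onto $\mathcal P$ and whose thresholds $\theta=(\theta_1,\dots,\theta_q)^\top$ satisfy

$$
\theta(\eta+\alpha\mathbf 1)=\theta(\eta)+\alpha\mathbf 1\qquad\text{for all }\eta\in\mathbb R^q,\ \alpha\in\mathbb R. \tag{2}
$$

Condition (2) says that global effects keep their meaning. For the logit link, $e^{\alpha_j}$ is the cumulative odds ratio at every split, whatever the effects of the other covariates are. The direction $\mathbf 1$ on the left of (2) is only a normalization, since any other direction can be moved there by a linear change of $\eta$.

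Surjectivity ensures that every classical model with global effects is included. Moreover, since $\theta$ is injective, $\theta(\eta+\beta_{\bullet j})-\theta(\eta)=\alpha\mathbf 1$ holds if and only if $\beta_{\bullet j}=\alpha\mathbf 1$. Selecting effect types in a logit completion therefore means deciding which covariates have proportional odds.

### 2.3. Penalized Loglikelihood

With $D$ the first order difference matrix, the ETL penalty of Pößnecker & Tutz (2016) is

$$
J(\beta)=\sum_{j=1}^p\big(\lambda\,\omega_{1j}\|\beta_{\bullet j}\|_2+\zeta\,\omega_{2j}\|D\beta_{\bullet j}\|_2\big).
$$

The weights $\omega_{1j},\omega_{2j}$ equal one unless stated otherwise. Fix $\pi$ and rational $\lambda,\zeta\ge0$. The *estimation problem* is to compute

$$
\max\{\,l(\beta)-J(\beta):\ \|\beta\|_\infty\le R\,\} \tag{3}
$$

from data with rational covariates in $[-1,1]$ and an integer $R$ given in unary. The case $\lambda=\zeta=0$ is ML estimation.

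Suppose that the $\ell_t$ are concave and can be evaluated to $d$ digits in time polynomial in $d$, $\|\eta\|_2$ and the encoding length of $\eta$. Then (3) can be solved to any accuracy in polynomial time (Grötschel et al., 1988, Theorem 4.3.13). By contrast, we say that *estimation is NP-hard* if, for all $\lambda,\zeta$, there is a constant $c>0$ such that computing (3) up to an error of $cn$ is NP-hard.

## 3. Category-Specific Effects without Negative Probabilities

### 3.1. The Characterization

We say that a log-concave density $f$ has an *exponential tail* if, for some $\kappa>0$,

$$
e^{-\kappa u}f(u)\ \text{ is nonincreasing}\qquad\text{or}\qquad e^{\kappa u}f(u)\ \text{ is nondecreasing}. \tag{4}
$$

Equivalently, the slope of $\log f$ is bounded from above or from below. The logistic, Laplace and both Gumbel densities satisfy (4) with $\kappa=1$. The normal density does not. Our main result is the following.

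**Theorem 1.** *For every $k\ge3$, the following statements are equivalent.*

*a) The density $f$ is log-concave and has an exponential tail.*

*b) For every $\varepsilon>0$, there is a log-concave completion that coincides with the classical model, that is, $\theta(\eta)=\eta$, whenever $\eta_t-\eta_{t-1}\ge\varepsilon$ for $t=2,\dots,q$.*

*c) There is a log-concave completion.*

*d) There is a completion such that, for every data set, all level sets $\{\beta: l(\beta)\ge c\}$ are connected.*

*If these statements fail, then estimation is NP-hard for every completion.*

### 3.2. The Construction

Suppose that $e^{-\kappa u}f(u)$ is nonincreasing. The other case in (4) follows by reversing the categories. Fix $\varepsilon>0$, put $\tau=\kappa/(1-e^{-\kappa\varepsilon})$, and define

$$
w(d)=\begin{cases} d, & d\ge\varepsilon,\\[2pt] \kappa^{-1}\log\!\big(1+(e^{\kappa\varepsilon}-1)\,e^{\tau(d-\varepsilon)}\big), & d<\varepsilon.\end{cases} \tag{5}
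$$

The thresholds are computed in one pass through the categories:

$$
\theta_1=\eta_1,\qquad \theta_t=\theta_{t-1}+w(\eta_t-\theta_{t-1}),\quad t=2,\dots,q. \tag{6}
$$

A predictor that exceeds the previous threshold by at least $\varepsilon$ is left alone. Any other predictor is lifted to a point above that threshold.

**Theorem 2.** *Let $f$ be log-concave with $e^{-\kappa u}f(u)$ nonincreasing, and let $\pi_t=F(\theta_t)-F(\theta_{t-1})$ with $\theta$ from (5) and (6).*

*a) The map $\pi$ is a completion and a $C^1$-diffeomorphism. One has $\theta(\eta)=\eta$ whenever $\eta_t-\eta_{t-1}\ge\varepsilon$ for $t=2,\dots,q$.*

*b) The map $\pi$ is log-concave on all of $\mathbb R^q$.*

*c) In model (1), $\partial\theta_t/\partial x_j$ is a convex combination of $\beta_{1j},\dots,\beta_{tj}$ at every $x$.*

*d) For the logit link with $\kappa=1$, the gradients $\nabla\ell_t$ are bounded and Lipschitz on $\mathbb R^q$.*

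Existing analyses are preserved. Suppose that a classical ML or ETL fit has positive fitted probabilities at all design points, and choose $\varepsilon$ below the smallest fitted distance between predictors. The two criteria then agree near that fit, so by concavity it is also a global maximizer for the completion. The completion extends it to all covariate values.

For example, take the logit link with $k=3$, $\eta_1=x-1$, $\eta_2=1$ and $\varepsilon=0.5$. The probability of the middle category is as follows.

| $x$ | 0 | 1.5 | 2 | 3 |
|---|---|---|---|---|
| Classical model | 0.462 | 0.109 | 0 | −0.150 |
| Completion | 0.462 | 0.109 | 0.032 | 0.001 |

By part c), a covariate whose coefficients share one sign moves the response in one direction everywhere. By parts b) and d), the logit completion has the convexity and smoothness required by FISTA (Beck & Teboulle, 2009). The algorithm of Pößnecker & Tutz (2016) can therefore be run without any feasibility checks. Concavity also persists under other convex penalties and under linear restrictions on the effects.

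### 3.3. Scope of the Characterization

The margin $\varepsilon$ cannot be zero. By continuity, $\theta(\eta)=\eta$ for all ordered $\eta$ would give a zero probability when two predictors meet.

Strict positivity matters for the negative part of Theorem 1. The running maximum $\theta_t=\max_{r\le t}\eta_r$ gives $\pi_t=\mathbb P(\max_{r<t}\eta_r<\xi\le\eta_t)$ for $\xi\sim F$, with $\eta_k=\infty$. This is log-concave for every log-concave $f$. However, it replaces negative probabilities by zeros, so a new observation can still have infinite deviance.

The obstruction for the probit link lies in its tails. Replacing $\log f$ by its tangent to the left of a point far in the left tail, and renormalizing, gives a link that satisfies (4) and is arbitrarily close to the probit in total variation. Theorem 1 shows that some change of the link is necessary.

### 3.4. Related Concepts

Pratt (1981) and Burridge (1981) proved concavity of the classical cumulative loglikelihood on its domain. The use of Prékopa's (1973) theorem in our proof follows this line of work. Sablica et al. (2026a) treat the wider class of models whose categories are polyhedral latent events with linear thresholds. The thresholds (6) are nonlinear, so these results do not apply.

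Closest in spirit to Theorem 1 is Sablica et al. (2026b). They characterize concavity of the reference-ratio model for nominal responses and find that it forces asymptotically linear log odds in one tail. Their result concerns one given parameterization, whereas Theorem 1 ranges over all parameterizations.

The nearest relative of (6) is $\theta_t=\log\sum_{r\le t}e^{\eta_r}$. For the complementary log-log link, this turns the cumulative model into the sequential one (Läärä & Matthews, 1985). For other links, it is a discrete version of the transformation models of Zeng & Lin (2006). Hunter & Lange (2002) used logarithmic increments of the baseline odds to obtain concavity in the proportional odds survival model. These thresholds do not reproduce the classical category-specific model, because $\theta_t\ne\eta_t$ everywhere for $t\ge2$.

Continuing a logarithm below a cutoff, as (5) implicitly does, resembles the pseudo-logarithm of Owen (2001). Here the continuation must also yield probabilities that sum to one and are all log-concave.

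Multimodality and hardness are known for particular nonconvex losses with a scalar predictor (Auer et al., 1996; Šíma, 2002). In Section 4, the predictor is a vector and the response function is arbitrary. The strategy of expressing a cut function through the given costs is borrowed from valued constraint satisfaction (Thapper & Živný, 2016).

## 4. Computational Complexity of Effect Type Selection

A nonconcave criterion need not be hard to maximize, as eigenvalue problems show. For the models (1), there are no such exceptions.

**Theorem 3.** *Let $\pi$ be any response function that is not log-concave. Then:*

*a) For some data set, a level set $\{\beta:l(\beta)\ge c\}$ is disconnected.*

*b) Estimation is NP-hard. This remains true if $R$ is a sufficiently large constant or if $R=\infty$.*

The difficulty in the proof is that all $q$ predictors share the same covariates, so the design cannot address single coordinates of a coefficient vector. We use a reflection argument to build a data set that confines a coefficient vector to the vicinity of exactly two points.

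Theorems 1 and 3 lead to a classification of all three families.

**Corollary 1.** *Consider the models with category-specific effects.*

*a) The sequential model is log-concave if $F$ and $1-F$ are log-concave. Otherwise, estimation is NP-hard.*

*b) The adjacent categories model is log-concave if $F$ is a logistic distribution function. Otherwise, estimation is NP-hard.*

*c) In the cumulative model with $\theta_1=\eta_1$ and $\theta_t=\theta_{t-1}+e^{\eta_t}$, estimation is NP-hard for every $F$.*

Part c) concerns the standard remedy from Section 1. It is NP-hard even for the logit link, for which (6) is concave. Table 1 summarizes the results for the usual links.

Table 1: Estimation with free category-specific effects and positive probabilities.

| Link | Cumulative (best completion) | Sequential | Adjacent categories |
|---|---|---|---|
| Logit | concave | concave | concave |
| Complementary log-log, log-log, Laplace | concave | concave | NP-hard |
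| Probit | NP-hard | concave | NP-hard |
| Cauchit | NP-hard | NP-hard | NP-hard |

These hardness statements concern the worst case over data sets. They do not apply to the classical probit fit under ordering constraints, which is a convex problem but does not give probabilities for all covariate values.

## 5. Large Sample Properties of Effect Type Selection

In the classical cumulative model, effect type selection with Gaussian covariates is vacuous, since no category-specific effect can be present. In a completion it is a meaningful problem, and we now show that the ETL solves it.

Let $k$ be fixed and let $(x_i,y_i)$, $i=1,\dots,n$, be i.i.d. from (1) with parameter $\beta^*$. Both $p\ge2$ and $\beta^*$ may depend on $n$. With $\tilde x=(1,x^\top)^\top$, assume that there is a constant $K$ such that, for all unit vectors $v$,

$$
\|\beta^*\|_2\le K,\qquad \mathrm E\exp\big((v^\top\tilde x)^2/K^2\big)\le2,\qquad \mathrm E(v^\top\tilde x)^2\ge 1/K. \tag{7}
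$$

Let $s-1$ be the number of nonzero effects. Let $b_n$ be the minimum of $1$ and all nonzero values among $\|\beta^*_{\bullet j}\|_2$ and $\|D\beta^*_{\bullet j}\|_2$, $j\ge1$. If $\sqrt{s\log p/n}=o(b_n)$, one can choose sequences $\mu_n,\nu_n$ with

$$
\sqrt{\log p/n}=o(\mu_n),\qquad \sqrt s\,\mu_n=o(\nu_n),\qquad \nu_n=o(b_n). \tag{8}
$$

The first run maximizes $l-J$ with $\lambda=\zeta=n\mu_n$ and unit weights, giving $\tilde\beta$. The second run maximizes $l-J$ with $\lambda=\zeta=n\nu_n$ and

$$
\omega_{1j}=\mathbb 1\big(\|\tilde\beta_{\bullet j}\|_2\le\nu_n\big),\qquad \omega_{2j}=\mathbb 1\big(\|D\tilde\beta_{\bullet j}\|_2\le\nu_n\big).
$$

An *oracle ML estimator* maximizes $l$ subject to $\beta_{\bullet j}=0$ whenever $\beta^*_{\bullet j}=0$, and $D\beta_{\bullet j}=0$ whenever $D\beta^*_{\bullet j}=0$, for $j\ge 1$.

**Theorem 4.** *Let $\pi$ be the logit completion of Theorem 2d) with fixed $\varepsilon$, and assume (7) and (8). With probability tending to one, both runs have maximizers, the maximizers of the second run are exactly the oracle ML estimators, and each of them assigns the correct effect type to all $p$ covariates.*

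Given Theorem 2, the proof uses established techniques (van de Geer, 2008; Fan et al., 2014). The theorem covers the classical partial proportional odds model whenever its predictors are at least $\varepsilon$ apart on the support of $x$. For comparison, the consistency theorem of Faletto & Bien (2023) for that model assumes bounded covariates, bounded sparsity and $p=O(n^{c})$ with $c<1$.

## 6. Concluding Remarks

Negative probabilities are not an unavoidable price of category-specific effects in the cumulative logit model. The recursion (6) removes them, preserves concavity and the meaning of global effects, and agrees with the classical model away from the crossings. Such a repair exists exactly for log-concave links with an exponential tail. The logit and probit links, often treated as interchangeable, lie on different sides of this boundary.

Two questions remain open. We have treated $\varepsilon$ as fixed, although it governs the extrapolation beyond a crossing and could be chosen from the data. We also have no description of all log-concave completions for a given link.

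## A. Proofs

### A.1. Proof of Theorem 1

We use Theorems 2 and 3, whose proofs do not rely on Theorem 1.

• **a) implies b):** If $e^{-\kappa u}f(u)$ is nonincreasing, this is Theorem 2. Otherwise, apply Theorem 2 to $\tilde F(u)=1-F(-u)$, obtaining $\tilde\theta$ and $\tilde\pi$. With $\tilde\eta=(-\eta_q,\dots,-\eta_1)^\top$, put $\pi_t(\eta)=\tilde\pi_{k+1-t}(\tilde\eta)$. Its thresholds are $\theta_t(\eta)=-\tilde\theta_{k-t}(\tilde\eta)$, and all required properties carry over.

• **b) implies c), and c) is equivalent to d):** The first claim is trivial. Level sets of a concave function are convex, so c) implies d). The converse is Theorem 3a). If c) fails, Theorem 3b) applies to every completion, which gives the last statement of the theorem.

• **c) implies that $f$ is log-concave:** Let $\pi$ be a log-concave completion. For $h>0$, surjectivity gives an $\eta$ with $\theta_1(\eta)=0$ and $\theta_2(\eta)=h$. By (2),

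$$
u\mapsto \frac{\pi_2(\eta+u\mathbf 1)}{h}=\frac{F(u+h)-F(u)}{h}
$$

is log-concave. Letting $h\to0$ shows that $f$ is log-concave.

• **c) implies an exponential tail:** The function $\theta_2-\theta_1$ is positive and nonconstant on $\mathbb R^q$, so it is not affine. Hence some $\theta_t$ is not affine. By continuity, there are $\eta,\eta'$ with midpoint $\bar\eta$ such that

$$
\delta:=\theta_t(\bar\eta)-\tfrac12\big(\theta_t(\eta)+\theta_t(\eta')\big)\neq0 .
$$

By (2), shifting $\eta$ and $\eta'$ separately along $\mathbf 1$ does not change $\delta$. We may therefore assume that $\theta_t(\eta)=\theta_t(\eta')=0$ and $\theta_t(\bar\eta)=\delta$.

Suppose that $\delta<0$. Choose $0<g\le|\delta|$ such that $\theta_{t-1}(\eta)\le-g$ and $\theta_{t-1}(\eta')\le-g$. For every $u\in\mathbb R$, log-concavity of $\pi_t$ gives

$$
F(u-g)\ \ge\ \pi_t(\bar\eta+u\mathbf 1)\ \ge\ \min\{\pi_t(\eta+u\mathbf 1),\,\pi_t(\eta'+u\mathbf 1)\}\ \ge\ F(u)-F(u-g).
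$$

Thus $F(u-g)\ge F(u)/2$, and so $F(-Ng)\ge2^{-N}F(0)$ for all $N\in\mathbb N$.

If $L>0$ is a supergradient of $\log f$ at any point, then $f(u)\le Ce^{Lu}$ for all $u$, and hence $F(u)\le Ce^{Lu}/L$. Comparing the two bounds gives $L\le\kappa:=(\log2)/g$. Therefore $e^{-\kappa u}f(u)$ is nonincreasing.

If $\delta>0$, choose $0<g\le\delta$ with $\theta_{t+1}(\eta)\ge g$ and $\theta_{t+1}(\eta')\ge g$. The same argument applied to $\pi_{t+1}$ gives $1-F(u+g)\ge(1-F(u))/2$. It follows that $e^{\kappa u}f(u)$ is nondecreasing. □

### A.2. Proof of Theorem 2

• **The function $w$:** Put $\chi(d)=(\tau-\kappa)\min(d-\varepsilon,0)$. Since $\tau>\kappa$, the function $\chi$ is concave, nondecreasing and nonpositive. Using $\tau(e^{\kappa\varepsilon}-1)=\kappa e^{\kappa\varepsilon}$, both branches of (5) can be written as

$$
e^{\kappa w(d)}=1+\kappa\int_{-\infty}^d e^{\kappa u+\chi(u)}\,du .
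$$

Hence $w$ is an increasing $C^1$ bijection from $\mathbb R$ onto $(0,\infty)$, and

$$
\log w'(d)=\kappa\big(d-w(d)\big)+\chi(d). \tag{9}
$$

For $d<\varepsilon$, one has $e^{\kappa w(d)}=e^{\kappa\varepsilon}-\kappa\int_d^\varepsilon e^{\kappa u+\chi(u)}du\ge e^{\kappa d}$. So $w(d)\ge d$ for all $d$, and (9) gives $0<w'\le1$. Consequently $d-w(d)$ is nondecreasing. By (9) again, $w'$ is nondecreasing, so $w$ is convex.

• **Parts a) and c):** Let $M(a,z)=a+w(z-a)$, so that $\theta_t=M(\theta_{t-1},\eta_t)$. The partial derivatives of $M$ are $1-w'\ge0$ and $w'>0$, and they sum to one. Moreover, $M(a+\alpha,z+\alpha)=M(a,z)+\alpha$, and $M(a,\cdot)$ maps $\mathbb R$ bijectively onto $(a,\infty)$.

By induction on $t$, the map $\theta$ satisfies (2) and is a bijection from $\mathbb R^q$ onto the strictly increasing vectors. Its Jacobian is lower triangular with positive diagonal, and each row is nonnegative and sums to one. If all $\eta_t-\eta_{t-1}\ge\varepsilon$, induction also gives $\theta_t=\eta_t$. Since $f$ is positive and continuous, a) and c) follow.

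• **Part b):** The function $M$ is convex and nondecreasing in each argument. By induction, every $\theta_t$ is a convex function of $\eta$.

We use the theorem of Prékopa (1973): if $G(\eta,z)\ge0$ is jointly log-concave, then $\int G(\eta,z)\,dz$ is log-concave in $\eta$. In particular, $F$ and $1-F$ are log-concave. Thus $\ell_1=\log F(\eta_1)$ is concave. So is $\ell_k=\log(1-F(\theta_q))$, as a concave nonincreasing function of a convex function.

For $2\le t\le q$, substitute $u=M(\theta_{t-1},z)$:

$$
\pi_t(\eta)=\int_{\theta_{t-1}}^{\theta_t}f(u)\,du=\int_{-\infty}^{\eta_t}f\big(M(\theta_{t-1},z)\big)\,w'(z-\theta_{t-1})\,dz .
$$

By (9), $\log w'(z-a)=\kappa z-\kappa M(a,z)+\chi(z-a)$. With $\psi(u)=\log f(u)-\kappa u$, the logarithm of the integrand is therefore

$$
\psi\big(M(\theta_{t-1}(\eta),z)\big)+\kappa z+\chi\big(z-\theta_{t-1}(\eta)\big).
$$

The first term is a concave nonincreasing function of a convex function of $(\eta,z)$. The second is linear. The third is a concave nondecreasing function of a concave function. Hence the integrand is jointly log-concave. The set $\{(\eta,z):z\le\eta_t\}$ is convex, so Prékopa's theorem shows that $\pi_t$ is log-concave.

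• **Part d):** For the logistic distribution, $F(b)-F(a)=(e^{b-a}-1)F(a)(1-F(b))$. Hence, for $2\le t\le q$,

$$
\ell_t=\phi(\eta_t-\theta_{t-1})+\log F(\theta_{t-1})+\log\big(1-F(\theta_t)\big),\qquad \phi=\log(e^{w}-1).
$$

The function $\phi$ equals $\log(e^d-1)$ on $[\varepsilon,\infty)$ and is continued by its tangent below $\varepsilon$. So $\phi$, $w=\log(1+e^\phi)$, $\log F$ and $\log(1-F)$ all have bounded Lipschitz derivatives. This property is preserved by sums and compositions, so it holds for $\ell_1,\dots,\ell_k$. □

### A.3. Proof of Theorem 3

We construct a fixed data set whose loglikelihood behaves like the indicator that an edge of a graph is cut.

• **Quadratics as limits of loglikelihoods:** Let

$$
\mathrm{KL}(c,\eta)=\sum_{t=1}^k\pi_t(c)\big(\ell_t(c)-\ell_t(\eta)\big)\ \ge0 .
$$

By Pinsker's inequality and the continuity of $\pi^{-1}$, the function $\mathrm{KL}(c,\cdot)$ is bounded away from zero outside every neighborhood of $c$.

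Let $c_0$ be a point at which $\pi$ has a derivative of rank $q$. Let $\langle\cdot,\cdot\rangle$ and $|\cdot|$ be the inner product and norm given by the positive definite matrix $\sum_t\nabla\pi_t\nabla\pi_t^\top/\pi_t$ at $c_0$. A second order expansion in the probabilities gives $\mathrm{KL}(c_0,c_0+z)=\frac12|z|^2+o(|z|^2)$. Hence $Q_N(z)=2N^2\,\mathrm{KL}(c_0,c_0+z/N)$ satisfies

$$
Q_N(z)\to|z|^2\ \text{ locally uniformly as }N\to\infty,\qquad Q_N(z)\ge\gamma\min(|z|^2,N^2), \tag{10}
$$

where $\gamma>0$ does not depend on $N$.

Let $\mathcal G$ be the class of functions of $(z,z')\in\mathbb R^q\times\mathbb R^q$ that equal a constant plus a finite positive combination of terms

$$
\ell_t(c+\sigma z+\sigma'z')\qquad\text{and}\qquad-|c+\sigma z+\sigma'z'|^2,\qquad c\in\mathbb R^q,\quad\sigma,\sigma'\in\{0,\pm1\}.
$$

All these terms are nonpositive.

• **Isolating two points:** Call $W\in\mathcal G$ a *well* if it depends only on $z$, is even, tends to $-\infty$ as $|z|\to\infty$, and satisfies $W(0)<\max W=0$.

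Wells exist. Some $\ell_t$ is continuous and not concave, so $\ell_t(c+v)+\ell_t(c-v)>2\ell_t(c)$ for some $c,v$. For small $\mu>0$, the function $\ell_t(c+z)+\ell_t(c-z)-\mu|z|^2$ becomes a well after its maximum is subtracted.

For a well $W$, the set $S=\{W=0\}$ is compact and symmetric, and $r=\min_{z\in S}|z|$ is positive. Put $T(W)=\{z\in S:|z|=r\}$. Choose a well $W$ that minimizes $\dim\operatorname{span}T(W)$. We claim that $T(W)=\{a,-a\}$ for some $a$.

Otherwise, there are $a,b\in T(W)$ with $b\ne\pm a$. Their midpoint $c$ satisfies $0<|c|<r$. Consider

$$
\widetilde W(z)=W(c+z)+W(c-z).
$$

This function vanishes at $(a-b)/2$ and has $\widetilde W(0)=2W(c)<0$, so it is a well. If $\widetilde W(z)=0$, then $c\pm z\in S$, and therefore

$$
|z|^2=\tfrac12\big(|c+z|^2+|c-z|^2\big)-|c|^2\ \ge\ r^2-|c|^2 .
$$

Equality holds at $z=(a-b)/2$. So every $z\in T(\widetilde W)$ satisfies $c\pm z\in T(W)$, which implies $z\in\operatorname{span}T(W)$ and $\langle c,z\rangle=0$. Since $c$ is a nonzero element of $\operatorname{span}T(W)$, the span of $T(\widetilde W)$ has smaller dimension. This contradiction proves the claim.

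• **An edge function:** Let $\delta=1/250$ and $h(z,z')=\mathbb 1\big(\langle z,a\rangle\langle z',a\rangle<0\big)$. The function $h$ is lower semicontinuous. We seek $V\in\mathcal G$ with

$$
V<h+\delta\ \text{ everywhere},\qquad V>h-\delta\ \text{ on }\{a,-a\}^2. \tag{11}
$$

For $M_1,M_2>0$, put

$$
V(z,z')=1-\frac{|z+z'|^2}{4r^2}+M_1\big(2r^2-|z|^2-|z'|^2\big)+M_2\big(W(z)+W(z')\big).
$$

Then $V=h$ on $\{a,-a\}^2$.

On $S^2$, the last term vanishes, and the coefficient of $M_1$ is negative outside $\{a,-a\}^2$. The compact sets $S^2\cap\{V\ge h+\delta\}$ thus decrease with $M_1$ and have empty intersection. We fix an $M_1$ for which this set is empty.

The sets $\{V\ge h+\delta\}\subset\mathbb R^{2q}$ are now compact, decrease with $M_2$ and have empty intersection. So (11) holds for some $M_2$.

• **Removing the quadratics:** Let $C$ be the constant term in the representation of $V$ as an element of $\mathcal G$. Choose $\rho\ge r$ with $C<M_1\gamma\rho^2$, and let $B=\{|z|\le\rho+1,\ |z'|\le\rho+1\}$. On the compact set $B$, the inequalities (11) hold with a positive margin.

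Replace every quadratic $|\cdot|^2$ in $V$ by $Q_N(\cdot)$. By (10), we can fix an integer $N\ge\rho$ such that the resulting function still satisfies (11) on $B$. Expanding the $Q_N$, this function has the form

$$
V_N(z,z')=C'+\sum_{i=1}^Iv_i\,\ell_{t_i}(c_i+\sigma_iz+\sigma_i'z'),\qquad v_i>0,\quad\sigma_i,\sigma_i'\in\mathbb Q .
$$

We claim that there is a $\delta_1\in(0,1/N]$ with the following property. If each offset $c_i$ is moved by at most $\delta_1$, with equal offsets moved equally, then (11) holds on all of $\mathbb R^{2q}$.

On $B$, this follows from uniform continuity. For points outside $B$, note that moving the offsets shifts the argument of each $Q_N$ by a vector of norm at most one. All terms remain nonpositive, and one of the terms arising from $-M_1|z|^2$ and $-M_1|z'|^2$ is at most $-M_1\gamma\rho^2$ by (10). The function is thus at most $C-M_1\gamma\rho^2<0$, which proves the claim.

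We now replace the offsets by rational ones within distance $\delta_1/2$, keeping equal offsets equal.

• **Removing the offsets:** For $A=(A_0,\dots,A_q)\in(\mathbb R^q)^{q+1}$ and $c=(c^{(1)},\dots,c^{(q)})^\top$, put $A(c)=A_0+\sum_jc^{(j)}A_j$. Let $e_0=0$, let $e_1,\dots,e_q$ be the unit vectors, and let $A^*=(e_0,\dots,e_q)$, so that $A^*(c)=c$. Define

$$
\Psi(A,z,z')=C'+\sum_{i=1}^Iv_i\,\ell_{t_i}\big(A(c_i)+\sigma_iz+\sigma_i'z'\big)-M_3\sum_{j=0}^q\mathrm{KL}\big(e_j,A(e_j)\big).
$$

If $|A(c_i)-c_i|\le\delta_1/2$ for all $i$, the previous step gives $\Psi<h+\delta$. Outside this neighborhood of $A^*$, the last sum is bounded away from zero, so $\Psi<0$ there once $M_3$ is large. Hence

$$
\Psi(A,z,z')<h(z,z')+\delta\ \text{ everywhere},\qquad\Psi(A^*,\cdot,\cdot)>h-\delta\ \text{ on }\{a,-a\}^2. \tag{12}
$$

The function $\Psi$ is a constant plus a positive combination of terms $\ell_t(A(c)+\sigma z+\sigma'z')$ with rational $c,\sigma,\sigma'$. We raise the weights and lower the constant slightly, to rational values. This only decreases $\Psi$, and it preserves the four strict lower bounds, so (12) still holds.

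Each term is the loglikelihood of one observation with response $t$ and covariates $(c,\sigma,\sigma')$, in the model with intercept $A_0$ and effects $A_1,\dots,A_q,z,z'$. Clearing denominators gives

$$
\Psi=C''+l_0/N_0,
$$

where $C''\in\mathbb Q$, $N_0\in\mathbb N$, and $l_0$ is the loglikelihood of a fixed data set of some size $n_0$.

• **Part a):** By (12), the set $\{\Psi\ge1/2\}$ lies in the union of the disjoint open sets $\{\langle z,a\rangle>0>\langle z',a\rangle\}$ and $\{\langle z,a\rangle<0<\langle z',a\rangle\}$. It meets both, so it is disconnected.

• **Part b):** Take a graph without isolated vertices, with edge set $E$ and maximum cut size $\mathrm{mc}\ge|E|/2$. Use $q$ shared covariates and one further covariate for each vertex $u$, with effect $z_u$. For each edge, include a copy of the fixed data set on the shared covariates and those of its two endpoints, with all other covariates zero. Then $n=n_0|E|$ and

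$$
\frac{l(\beta)}{N_0}+C''|E|=\sum_{\{u,v\}\in E}\Psi(A,z_u,z_v).
$$

Splitting the vertices according to whether $\langle z_u,a\rangle>0$ shows that this sum never exceeds $\mathrm{mc}+\delta|E|$. It is at least $\mathrm{mc}-\delta|E|$ at the parameter $\beta^\circ$ given by $A=A^*$ and $z_u=\pm a$ according to a maximum cut.

Dividing all covariates by a fixed integer, and multiplying the effects by it, puts the covariates in $[-1,1]$. The entries of $\beta^\circ$ remain bounded independently of the graph, so $J(\beta^\circ)\le C_J|E|$ for a constant $C_J$. By replicating the fixed data set, we may assume that $C_J\le\delta N_0$. For every $R\ge\|\beta^\circ\|_\infty$, the optimal value $\mathrm{opt}$ of (3) then satisfies

$$
\big|\mathrm{opt}/N_0+C''|E|-\mathrm{mc}\big|\le2\delta|E| .
$$

Knowing $\mathrm{opt}$ up to an error of $(\delta N_0/n_0)\,n$ would thus determine $\mathrm{mc}$ up to $3\delta|E|\le0.024\,\mathrm{mc}$. This approximates $\mathrm{mc}$ within the factor $0.976/1.024>16/17$. Approximating the maximum cut size within any factor above $16/17$ is NP-hard (Håstad, 2001). The fixed data set depends only on $\pi$, $\lambda$ and $\zeta$, so the reduction takes polynomial time. □

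### A.4. Proof of Corollary 1

All three maps are $C^1$-diffeomorphisms onto $\mathcal P$. By Theorem 3, it suffices to decide whether they are log-concave.

a) For $t\le q$, one has $\ell_t=\log F(\eta_t)+\sum_{r<t}\log(1-F(\eta_r))$, while $\ell_k=\sum_{r\le q}\log(1-F(\eta_r))$. These are all concave if and only if $F$ and $1-F$ are log-concave.

b) With $g=\log(F/(1-F))$, the model reads $\pi_t/\pi_{t+1}=e^{g(\eta_t)}$. If $g$ is affine, this is a multinomial logit model, which is log-concave. Conversely, suppose that $\pi$ is log-concave.

As $\eta_2\to-\infty$, the probability $\pi_3$ has a positive limit that does not depend on $\eta_1$. Hence $\ell_1-g(\eta_2)=g(\eta_1)+\ell_3$ converges to $g(\eta_1)$ plus a constant. So $g$ is a pointwise limit of concave functions and is concave.

As $\eta_1\to\infty$, one has $\pi_1\to1$, and hence $\ell_3+g(\eta_1)=\ell_1-g(\eta_2)\to-g(\eta_2)$. So $g$ is also convex. Thus $g$ is affine, which means that $F$ is logistic.

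c) Suppose that $\ell_2$ is concave. For fixed $u$, the function

$$
d\mapsto\log\big(F(u+e^d)-F(u)\big)-d
$$

is then concave and has the finite limit $\log f(u)$ at $-\infty$, so it is nonincreasing. For $u<0$, taking $e^d=|u|$ gives $F(0)-F(u)\le|u|f(u)$. Thus $f(u)\ge F(0)/(2|u|)$ for all sufficiently negative $u$, which contradicts the integrability of $f$. □

### A.5. Proof of Theorem 4

Constants depend only on $k$, $\varepsilon$ and $K$. Write $\|\Delta\|_*=\sum_{j=0}^p\|\Delta_{\bullet j}\|_2$, and let

$$
L_n(\Delta)=\frac{l(\beta^*)-l(\beta^*+\Delta)}{n},\qquad L=\mathrm EL_n .
$$

By Theorem 2b), $L_n$ is convex. Let $\mathcal S$ consist of $0$ and the indices of the nonzero effects, so that $|\mathcal S|=s$. Let $\mathcal V$ be the subspace defined by the oracle constraints.

• **Curvature:** Let $\|\Delta\|_2\le1$, $u=\sum_j\tilde x_j\Delta_{\bullet j}$ and $\eta^*=\sum_j\tilde x_j\beta^*_{\bullet j}$. Then $L(\Delta)=\mathrm E\,\mathrm{KL}(\eta^*,\eta^*+u)$. By (7),

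$$
\mathrm E\|u\|_2^2\ge\|\Delta\|_2^2/K,\qquad\mathrm E\|u\|_2^4\le C\|\Delta\|_2^4 .
$$

The event $\{\max(\|u\|_2,\|\eta^*\|_2)>T\}$ has probability at most $C/T^2$. By the Cauchy–Schwarz inequality, it carries at most half of $\mathrm E\|u\|_2^2$ if $T$ is a large constant. Outside this event, $\mathrm{KL}(\eta^*,\eta^*+u)\ge c_T\|u\|_2^2$, by Pinsker's inequality and because $\pi^{-1}$ is Lipschitz on compact sets. Hence, for some $c>0$,

$$
L(\Delta)\ge c\|\Delta\|_2^2\qquad\text{for }\|\Delta\|_2\le1 .
$$

• **Stochastic error:** Put $\rho=6\sqrt s\mu_n/c$ and $M=\sqrt s\rho$. By (8), $\rho=o(\nu_n)$ and $\rho\to0$. Let $Z=\sup_{\|\Delta\|_*\le M}|L_n(\Delta)-L(\Delta)|$.

We use the following inequality of Maurer (2016). If $g_1,\dots,g_n:\mathbb R^q\to\mathbb R$ are $\Lambda$-Lipschitz, $U\subset(\mathbb R^q)^n$, and $\xi_i,\xi_{it}$ are independent random signs, then

$$
\mathrm E\sup_{u\in U}\sum_i\xi_ig_i(u_i)\le\sqrt2\,\Lambda\,\mathrm E\sup_{u\in U}\sum_{i,t}\xi_{it}u_{it}.
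$$

The $\ell_t$ are Lipschitz by Theorem 2d). Symmetrization, this inequality and the sub-Gaussian maximal inequality give

$$
\mathrm EZ\le CM\,\mathrm E\max_{j,t}\Big|\frac1n\sum_i\xi_{it}\tilde x_{ij}\Big|\le C'M\sqrt{\log p/n}=o(\mu_nM).
$$

From now on, we work on the event $Z\le\mu_nM/4=c\rho^2/24$, whose probability tends to one.

• **First run:** Since $\|Dv\|_2\le2\|v\|_2$, the triangle inequality gives

$$
J(\beta^*+\Delta)-J(\beta^*)\ge n\mu_n\Big(\sum_{j\notin\mathcal S}\|\Delta_{\bullet j}\|_2-3\sum_{j\in\mathcal S}\|\Delta_{\bullet j}\|_2\Big)\ge n\mu_n\big(\|\Delta\|_*-4\sqrt s\|\Delta\|_2\big).
$$

On $\mathcal B=\{\|\Delta\|_*\le M,\ \|\Delta\|_2\le\rho\}$, the convex function $G(\Delta)=L_n(\Delta)+\big(J(\beta^*+\Delta)-J(\beta^*)\big)/n$ therefore satisfies

$$
G(\Delta)\ge c\|\Delta\|_2^2-4\sqrt s\mu_n\|\Delta\|_2+\mu_n\|\Delta\|_*-\mu_nM/4 .
$$

If $\|\Delta\|_*=M$, this is at least $\frac34\mu_nM-4s\mu_n^2/c>0$. If $\|\Delta\|_2=\rho$, it is at least $c\rho^2(1-\frac23-\frac1{24})>0$. So $G$ is positive on the boundary of $\mathcal B$, while $G(0)=0$. By convexity, minimizers exist and all lie in $\mathcal B$. In particular, $\|\tilde\beta-\beta^*\|_2\le\rho$.

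For large $n$, one has $2\rho<\nu_n<b_n-2\rho$, and hence

$$
\omega_{1j}=\mathbb 1(\beta^*_{\bullet j}=0),\qquad\omega_{2j}=\mathbb 1(D\beta^*_{\bullet j}=0). \tag{13}
$$

• **The oracle estimator:** On $\mathcal V$, one has $\|\Delta\|_*\le\sqrt s\|\Delta\|_2$. Thus $L_n\ge c\rho^2-Z>0$ on the sphere of radius $\rho$ in $\mathcal V$. So oracle ML estimators exist, and each of them, say $\beta^o$, satisfies $\|\beta^o-\beta^*\|_2\le\rho$. Since $2\rho<b_n$, it has the correct effect types.

We next bound the score blocks $\nabla_jl(\beta)=\sum_i\tilde x_{ij}\nabla\ell_{y_i}(\eta_i)$. At $\beta^*$, the summands are centered and sub-Gaussian, so $\max_j\|\nabla_jl(\beta^*)\|_2/n=O_p(\sqrt{\log p/n})$.

For a fixed unit vector $v$, (7) and Markov's inequality give

$$
\mathbb P\Big(\frac1n\sum_i(v^\top\tilde x_i)^2>2K^2\Big)\le e^{-n}.
$$

Apply this to the $p+1$ coordinate vectors and to a $\frac12$-net, of size at most $5^s$, of the unit vectors supported on $\mathcal S$. Since $\log p+s=o(n)$, the following holds with probability tending to one: all columns of the design matrix have norm at most $C\sqrt n$, and its submatrix indexed by $\mathcal S$ has operator norm at most $C\sqrt n$.

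The $\nabla\ell_t$ are Lipschitz, so the Cauchy–Schwarz inequality gives $\|\nabla_jl(\beta^o)-\nabla_jl(\beta^*)\|_2\le C'n\rho$ for all $j$. Therefore

$$
\max_j\|\nabla_jl(\beta^o)\|_2=O_p(n\rho)=o_p(n\nu_n). \tag{14}
$$

• **Second run:** For any $\beta$, let $u$ be its orthogonal projection onto $\mathcal V^\perp$. By (13), the penalty of the second run vanishes on $\mathcal V$. Since $D$ is injective on $\mathbf 1^\perp$, it also satisfies $J(\beta)\ge c'n\nu_n\|u\|_*$ for some $c'>0$. Concavity of $l$ and $\nabla l(\beta^o)\perp\mathcal V$ give

$$
l(\beta)-J(\beta)\le l(\beta^o)+\Big(\max_j\|\nabla_jl(\beta^o)\|_2-c'n\nu_n\Big)\|u\|_* .
$$

By (14), the bracket is negative with probability tending to one. Every maximizer then lies in $\mathcal V$, where the criterion equals $l$. The maximizers are thus exactly the oracle ML estimators. □
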